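# The Cost of Risk-Sensitive Filtering is a Rényi Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve the problem of causally estimating an arbitrary random signal in white Gaussian noise so as to minimize an exponential moment of the error energy. The solution was known for Gaussian signals, where it includes the LMS algorithm. We give the optimal cost in closed form for every signal distribution and every positive risk parameter, and the optimal filter for every bounded signal. Below the critical risk parameter, the cost is a multiple of Sibson's mutual information. This extends Duncan's theorem to all Rényi orders greater than one. An $H^\infty$ gain of one carries the formula over to discrete time, up to a constant that does not depend on the horizon. For smooth, persistently excited models with $n$ weights, the smallest prediction error energy that can be guaranteed over $N$ samples with probability $1-\delta$ is asymptotically $(\sqrt{n\log N}+\sqrt{2\log(1/\delta)})^2$.

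## 1 Introduction

A basic task in adaptive filtering is to follow a signal $h(w)$, determined by an unknown parameter $w$, from noisy observations that arrive in sequence. If $e$ denotes the error of a causal estimate, the conditional mean minimizes the average of the energy $\|e\|^2$. It is not designed to guard against the rare runs on which this energy is large. The standard way to ask for such protection is the *risk-sensitive* criterion $\log E\exp(\frac{\theta}{2}\|e\|^2)$, the stochastic counterpart of the $H^\infty$ criterion with gain $\theta^{-1/2}$ [1].

For Gaussian signals this problem is well understood [2, 3]. Hassibi, Sayed and Kailath [4] showed that for a linear model the LMS algorithm has the optimal $H^\infty$ gain, namely one, and that under a Gaussian prior it is the risk-sensitive filter for $\theta=1$. For nonlinear models they gave only a local $H^\infty$ analysis of backpropagation. Azizan and Hassibi [5] later gave a risk-sensitive interpretation of mirror descent, again for linear models.

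For general signals no explicit solution appears to be known. Past estimates enter the information state, so dynamic programming leads to a control problem on a space of measures [6]. The nonlinear risk-sensitive filters in use [7, 8] avoid this difficulty by being greedy: they hold the earlier estimates fixed and optimize the present one. For the related non-causal problem, Merhav [9] obtained lower bounds.

The risk-neutral problem, by contrast, has an exact answer. Duncan [10] proved that the least value of $\frac12E\|e\|^2$ is the mutual information between the signal and the observations, whatever the signal distribution. Discrete-time inequalities [11] and a minimax version [12] have followed.

In this paper we obtain an answer of the same generality for every $\theta>0$. For $\theta<1$ it is expressed through the Rényi-type mutual information of Sibson [13], which also governs universal coding with exponential cost [14]. For $\theta=1$ it is a free energy. For $\theta>1$ the cost is at least a fixed fraction of the prior variance of the signal. An example shows that the greedy filter can have cost of order $T$ over a horizon $T$ when the optimum is of order $\sqrt T$. We then return to the discrete-time model of [4], where the unit gain of LMS allows us to transfer these results.

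The main step is a change of variables, depending on the filter, which separates the filter from the unknown signal. What remains can be treated by the martingale method of portfolio theory [15]. We also borrow Clark's fixed-point argument for the innovations problem [16], and the idea of lifting a nonlinear model to an infinite-dimensional linear one [17].

## 2 Risk-Sensitive Adaptive Filtering in Continuous Time

We write $\|\cdot\|$ for the norm of $L^2[0,T]$, and $Z(f)=\int_0^Tf_t\,dZ_t$. Stochastic integrals that depend on a parameter are taken in jointly measurable versions.

### 2.1 Formulation of the Problem

The observations are
$$dY_t=h_t(w)\,dt+dV_t,\qquad Y_0=0,\quad 0\le t\le T. \tag{1}$$
Here $V$ is a standard Brownian motion, $w$ is independent of $V$ with distribution $\pi$, and $h$ is known and jointly measurable. We assume only that $\|h(w)\|<\infty$ for each $w$. Thus $w$ may be the weight vector of a neural network, or the whole trajectory of a hidden process.

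A *filter* is a process $u$ that is progressively measurable in the completed filtration of $Y$. Let $E_0$ denote expectation under the measure $P_0$ that makes $Y$ a Brownian motion. By the Cameron–Martin formula, the mean of $\exp(\frac\theta2\|f-u\|^2)$ when the signal is $f$ equals
$$\rho(u,f)=E_0\exp\Big(Y(f)-\tfrac12\|f\|^2+\tfrac\theta2\|f-u\|^2\Big). \tag{2}$$

**Problem 1 (Risk-Sensitive Adaptive Problem)** *Given $\theta>0$, minimize over all filters*
$$J_\theta(u)=\log\int\rho(u,h(w))\,\pi(dw).$$ ■

Throughout the paper, $\beta=1-\theta$.

**Definition 1 (Free Energy)** *For a standard Brownian motion $Z$, put*
$$G=\int\exp\Big(Z(h(w))-\tfrac\beta2\|h(w)\|^2\Big)\pi(dw).$$
*The free energy is*
$$R_\theta(\pi)=\frac1\beta\log E\,G^\beta\quad(\theta\ne1),\qquad R_1(\pi)=E\log G. \tag{3}$$
*The value $+\infty$ is allowed, and $\infty^\beta=0$ when $\beta<0$.* ■

We use the same definitions for any finite nonzero measure $\pi$. Multiplying $\pi$ by $c$ adds $\log c$ to both $J_\theta$ and $R_\theta$.

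To describe the filter, suppose that $h$ is bounded. Let $B$ be an auxiliary Brownian motion. Given a function $\xi$ with $\int e^{\xi}d\pi<\infty$, consider the random measure
$$\exp\Big(\xi(w)+\int_t^Th_s(w)\,dB_s-\tfrac\beta2\|h(w)\|^2\Big)\pi(dw). \tag{4}$$
Let $G_t$ be its mass, and let $m_t$ be the mean of $h_t(w)$ under its normalization. Averaging over $B$, define
$$F_t(\xi)=\frac{E[G_t^\beta\,m_t]}{E[G_t^\beta]}.$$
If $\int e^\xi d\pi=\infty$, put $F_t(\xi)=0$.

### 2.2 Main Result

**Theorem 1 (Optimal Cost and Filter)** *For every model (1) and every $\theta>0$,*
$$\min_uJ_\theta(u)=R_\theta(\pi).$$
*If this value is finite, the minimizer is unique up to null sets. If $h$ is bounded, the minimizer is the solution of*
$$u_t=F_t(\xi_t),\qquad d\xi_t(w)=h_t(w)\,(dY_t-\theta u_t\,dt),\qquad \xi_0=0. \tag{5}$$ ■

Thus the filter scores each candidate $w$ by correlating its output with a residual. It then predicts with these scores, after completing the residual to time $T$ with fresh noise.

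To interpret the cost, recall that Sibson's information of order $\alpha$, for a channel with likelihood ratios $L_w$, is
$$I_\alpha=\frac{\alpha}{\alpha-1}\log E_0\Big(\int L_w^\alpha\,\pi(dw)\Big)^{1/\alpha}.$$
Take $\alpha=1/\beta$ and replace the signal in (1) by $\beta h$. The inner integral is then $G$, so that
$$\min_u\frac1\theta\log E\exp\Big(\frac\theta2\|h-u\|^2\Big)=\alpha\,I_\alpha(h/\alpha),\qquad \alpha=\frac1{1-\theta},\quad 0<\theta<1. \tag{6}$$
Duncan's theorem is the corresponding statement at $\theta=0$, $\alpha=1$.

If $E\|h\|^2<\infty$, Jensen's inequality gives $\log G\ge Z(Eh)-\frac\beta2E\|h\|^2$, and hence
$$R_\theta(\pi)\ge\frac{\theta-1}{2}\,E\|h-Eh\|^2. \tag{7}$$
So for $\theta>1$ no filter can remove more than a fixed fraction of the prior uncertainty.

Note also that (3) depends only on the inner products of the signals. The optimal causal cost is therefore unchanged by any linear isometry of $L^2[0,T]$, including time reversal.

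The proof uses the following compactness property.

**Lemma 1 (Limits of Filters)** *Suppose that $\sup_k\int\rho(u^k,h)\,d\pi_0<\infty$ for a finite nonzero measure $\pi_0$ under which $\|h\|$ is bounded. Then there is a filter $u$ such that, for every finite measure $\nu$,*
$$\int\rho(u,h)\,d\nu\le\limsup_k\int\rho(u^k,h)\,d\nu.$$ ■

**Proof of Lemma 1:** Jensen's inequality in (2) shows that $E_0\|u^k\|^2$ is bounded. By weak compactness and Mazur's lemma, there are convex combinations $\bar u^k$ of $u^k,u^{k+1},\dots$ that converge in $L^2(P_0\times dt)$ to a filter $u$. Along a subsequence, $\|\bar u^k-u\|\to0$ almost surely. The claim follows from Fatou's lemma and the convexity of $\rho$ in $u$. ■

**Proof of Theorem 1:** In Steps 1–4 we assume $\|h(w)\|\le r$ for all $w$. By Jensen's inequality, $G$ and $1/G$ then have moments of all orders, bounded in terms of $r$, $\theta$ and the mass of $\pi$.

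*Step 1: Change of variables.* Let $u$ be a filter for which $\|u\|$ is bounded, and put
$$Z_t=Y_t-\theta\int_0^tu_s\,ds,\qquad A=\int_0^Tu\,dZ-\tfrac\beta2\|u\|^2.$$
Expanding the square in (2) gives
$$Y(h)-\tfrac12\|h\|^2+\tfrac\theta2\|h-u\|^2=Z(h)-\tfrac\beta2\|h\|^2+\tfrac\theta2\|u\|^2.$$
Therefore $e^{J_\theta(u)}=E_0[G\,e^{\theta\|u\|^2/2}]$, with $G$ evaluated at this $Z$.

By Girsanov's theorem, $Z$ is a Brownian motion in the filtration of $Y$ under the probability measure
$$dQ=\exp\Big(\theta\int_0^Tu\,dZ+\tfrac{\theta^2}2\|u\|^2\Big)dP_0.$$
Since $\theta-\theta^2=\theta\beta$, we obtain
$$e^{J_\theta(u)}=E_Q\big[G\,e^{-\theta A}\big]. \tag{8}$$
The distribution of $G$ under $Q$ does not depend on the filter. Moreover, $Q$ and $A$ do not depend on the signal model.

*Step 2: Lower bound.* Since $\|u\|$ is bounded, $d\tilde Q=e^{\beta A}dQ$ is a probability measure. Put $X=Ge^{-A}$. Because $\theta+\beta=1$,
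$$\tilde E X=e^{J_\theta(u)},\qquad \tilde EX^\beta=E_QG^\beta.$$
As $\beta<1$, the power mean inequality gives $\tilde EX\ge(\tilde EX^\beta)^{1/\beta}$ when $\beta\neq0$. When $\beta=0$ we use $\log E_QX\ge E_Q\log X$ and $E_QA=0$. In both cases $J_\theta(u)\ge R_\theta$, with equality if
$$\log G=R_\theta+A. \tag{9}$$

Now let $u$ be any filter of finite cost, so that $\|u\|<\infty$ almost surely. Let $u^k$ equal $u$ until $\int_0^tu^2$ reaches $k$, and zero afterwards. Then $u^k=u$ eventually, and $\|h-u^k\|^2\le\|h-u\|^2+r^2$. Dominated convergence gives $J_\theta(u)=\lim J_\theta(u^k)\ge R_\theta$.

*Step 3: The filter (5).* Suppose $|h|\le b$. We first show that (5) defines a causal function of $Y$.

The number $F_t(\xi)$ is the mean of $h_t(w)$ under the law of $(B,w)$ obtained by weighting (4) with $G_t^{-\theta}$ and normalizing. Replacing $\xi$ by $\xi+\eta$ multiplies the unnormalized density by $e^\psi$, where $|\psi|\le(1+\theta)\sup|\eta|$. Along the path of densities $e^{s\psi}$, $0\le s\le1$, the derivative of the mean is the covariance of $h_t$ and $\psi$. Hence
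$$|F_t(\xi+\eta)-F_t(\xi)|\le(1+\theta)\,b\sup|\eta|.$$
Equation (5) says that $u=\Phi u$, where
$$(\Phi u)_t=F_t\Big(\int_0^th_s\,dY_s-\theta\int_0^th_su_s\,ds\Big).$$
The preceding estimate gives
$$|(\Phi u)_t-(\Phi u')_t|\le\theta(1+\theta)b^2\int_0^t|u_s-u'_s|\,ds.$$
Picard iteration therefore converges, path by path, to a unique solution. This solution is a filter, and $|u|\le b$.

Apply Step 1 to this filter, and let $\mathcal Z_t$ be the filtration of $Z$. Put
$$\bar h_t=G^{-1}\int h_t(w)\,e^{Z(h(w))-\beta\|h(w)\|^2/2}\,\pi(dw).$$
We have $\xi_t=\int_0^th\,dZ$, and $Z$ has independent increments under $Q$. Thus
$$u_t=\frac{E_Q[G^\beta\bar h_t\mid\mathcal Z_t]}{E_Q[G^\beta\mid\mathcal Z_t]}. \tag{10}$$

The Clark–Ocone formula [18] states that $H=EH+\int_0^TE[D_tH\mid\mathcal Z_t]\,dZ_t$ for every $H$ in the Malliavin space $\mathbb D^{1,2}$. Here $D_tG=G\bar h_t$. The moment bounds on $G$ and $1/G$ justify the chain rule, which gives $D_t\log G=\bar h_t$ and $D_tG^\beta=\beta G^\beta\bar h_t$.

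If $\beta=0$, the formula for $H=\log G$ is exactly (9). If $\beta\ne0$, the formula for $H=G^\beta$ and (10) show that $M_t=E_Q[G^\beta\mid\mathcal Z_t]$ satisfies $dM=\beta uM\,dZ$. Then $G^\beta=M_0e^{\beta A}$, which is again (9). So (5) is optimal.

*Step 4: Signals of bounded energy.* Clip $h$ at $\pm k$. Let $G^{(k)}$, $R^{(k)}$ and $u^k$ be the corresponding integral, free energy and optimal filter. Then $G^{(k)}\to G$ in $L^1$, and the moment bounds are uniform in $k$. In particular $R^{(k)}\to R_\theta$.

Use $u^k$ on the unclipped model. By (8), and by (9) for the clipped model,
$$e^{J_\theta(u^k)}=e^{\theta R^{(k)}}E\big[G\,(G^{(k)})^{-\theta}\big]\longrightarrow e^{\theta R_\theta}E\,G^\beta=e^{R_\theta}.$$
Hence $\inf_u J_\theta(u)=R_\theta$.

*Step 5: General signals.* Let $\pi_r$ be the restriction of $\pi$ to $\{\|h\|\le r\}$, for large integers $r$. The corresponding integrals increase to $G$. Thus $R_\theta(\pi_r)\uparrow R_\theta(\pi)$, by monotone convergence if $\beta\ge0$ and by dominated convergence if $\beta<0$. Step 2 now gives $J_\theta(u)\ge R_\theta(\pi)$ for every filter.

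If $R_\theta(\pi)<\infty$, choose $u^r$ whose cost under $\pi_r$ is at most $R_\theta(\pi)+1/r$. Lemma 1 provides one filter whose cost under every $\pi_r$ is at most $R_\theta(\pi)$. By monotone convergence it is optimal for $\pi$. Uniqueness follows from the strict convexity of $u\mapsto\exp(\frac\theta2\|h-u\|^2)$. ■

### 2.3 Example

Let $h_t(w)=w$, where $w=\pm1$ with equal probabilities, and let $\theta=1$. Then $G=\cosh Z_T$. With $g$ a standard normal variable, the optimal filter and its cost are
$$u_t=E_g\tanh\big(Z_t+\sqrt{T-t}\,g\big),\qquad dZ=dY-u\,dt,$$
$$R_1=E\log\cosh(\sqrt T g)\le\sqrt{2T/\pi}.$$

The greedy filter predicts the mean of the current information state. That state is proportional to $e^{wZ_t}$, so the filter is $u_t=\tanh Z_t$. By (8) and Itô's formula, its cost satisfies
$$e^{J_1}=E_Q\exp\Big(\tfrac12\int_0^T\operatorname{sech}^2Z_t\,dt\Big).$$
Let $s=(\sqrt5-1)/2$ and $\psi=\operatorname{sech}^s$. Then $\psi''+\psi\operatorname{sech}^2=s^2\psi$, so
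$$\psi(Z_t)\exp\Big(\tfrac12\int_0^t\operatorname{sech}^2Z_\tau\,d\tau-\tfrac12s^2t\Big)$$
is a bounded martingale on $[0,T]$. Since $\psi\le\psi(0)=1$, it follows that $J_1\ge s^2T/2>0.19\,T$. The ratio of the greedy cost to the optimal cost is thus unbounded, even for a single unknown bit.

Next let $h_t(w)=x_t^Tw$, with bounded inputs and a compactly supported prior. Put $\Lambda(p)=\log\int e^{p^Tw}\pi(dw)$. For $\theta=1$, equation (5) becomes $u_t=x_t^T\hat w_t$, where
$$dp_t=x_t\,(dY_t-x_t^T\hat w_t\,dt),\qquad \hat w_t=E_B\,\nabla\Lambda\Big(p_t+\int_t^Tx\,dB\Big).$$
This is mirror descent with a smoothed potential. For the Gaussian potential $\Lambda(p)=\mu|p|^2/2$ the smoothing has no effect on the gradient, and the recursion reduces to LMS with learning rate $\mu$, in agreement with [4].

### 2.4 Further Remarks

A prior is not needed. For a nonempty class of signals $\mathcal F\subset L^2[0,T]$, let $C_\theta(\mathcal F)$ be the supremum of $R_\theta(\pi)$ over finitely supported probability measures on $\mathcal F$. By (6), this is a multiple of a Rényi capacity when $\theta<1$.

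**Theorem 2 (Minimax Cost)** *For every $\mathcal F$ and every $\theta>0$,*
$$\min_u\sup_{f\in\mathcal F}\log\rho(u,f)=C_\theta(\mathcal F).$$ ■

**Proof of Theorem 2:** The lower bound follows from Theorem 1. For the upper bound, suppose $C_\theta<\infty$ and let $f_1,f_2,\dots$ be dense in $\mathcal F$.

The vectors in $\mathbb R^m$ that dominate $(\rho(u,f_j))_{j\le m}$ for some $u$ form a nonempty convex set. The separating hyperplane theorem and Theorem 1 give
$$\inf_u\max_{j\le m}\rho(u,f_j)=\max_\pi\inf_u\sum_{j\le m}\pi_j\rho(u,f_j)\le e^{C_\theta}.$$
Choose $u^m$ within $1/m$ of this infimum. Lemma 1 yields a filter with $\rho(u,f_j)\le e^{C_\theta}$ for all $j$. Fatou's lemma in (2) extends the bound to all of $\mathcal F$. ■

The next result is an exponential-moment version of the entropy bound of Yang and Barron [19].

**Corollary 1** *Suppose that $\mathcal F$ can be partitioned into $\mathcal N$ sets of diameter at most $\varepsilon$, and put $H=\log\mathcal N+\varepsilon^2/2$. Then $C_\theta(\mathcal F)\le\theta H/(1-\theta)$ for $0<\theta<1$.* ■

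**Proof of Corollary 1:** Let $\pi$ be finitely supported, and put
$$G_f(Z)=\sum_{f'}\pi(f')\exp\Big(Z(f'-f)-\tfrac\beta2\|f'-f\|^2\Big).$$
For each $f$ we have $G=e^{Z(f)-\beta\|f\|^2/2}\,G_f(Z-\beta\int_0^\cdot f)$. Write $G^\beta=G\cdot G^{-\theta}$, expand the first factor as a sum over $f$, and substitute this expression in the second. The Cameron–Martin formula then gives
$$E\,G^\beta=\sum_f\pi(f)\,E\,G_f^{-\theta}. \tag{11}$$
Let $S$ be the cell containing $f$. By Jensen's inequality, $G_f\ge\pi(S)\exp(Z(m)-\beta\varepsilon^2/2)$ for some $m$ with $\|m\|\le\varepsilon$. Hence $EG_f^{-\theta}\le\pi(S)^{-\theta}e^{\theta\varepsilon^2/2}$. Finally, $\sum_S\pi(S)^{1-\theta}\le\mathcal N^\theta$. ■

At $\theta=1$ the method also allows feedback. Consider the plant
$$dX_t=\big(a(X_t)+h(X_t,w)-u_t\big)dt+dV_t,$$
where $X_0$ is fixed, $a$ is Lipschitz, and $h$ is bounded and measurable. The controller $u$ observes $X$ and tries to cancel the unknown term. Put $e=h(X,w)-u$. The control now affects what is learned about $w$, so this is a dual control problem.

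Under a measure $Q$, let $Z$ be a Brownian motion and let $dX=a(X)dt+dZ$. Call a causal $u$ *admissible* if $\|u\|<\infty$ almost surely and $\exp(\int e\,dZ-\frac12\|e\|^2)$ has mean one for each $w$. This density defines the closed-loop law.

**Theorem 3 (Adaptive Control)** *Let $\Gamma=\int\exp(\int_0^Th(X,w)\,dZ)\,\pi(dw)$. The minimum of $\log E\exp(\frac12\|e\|^2)$ over admissible controllers is $E_Q\log\Gamma$. It is attained by the integrand in the martingale representation $\log\Gamma=E_Q\log\Gamma+\int_0^Tu\,dZ$.* ■

**Proof of Theorem 3:** The exponential cost cancels the quadratic term of the density, so
$$E\exp(\tfrac12\|e\|^2)=E_Q\big[\Gamma e^{-\int u\,dZ}\big].$$
If $\|u\|$ is bounded, Jensen's inequality gives the lower bound. In general, switch $u$ off at the time $\tau_k\le T$ when its energy reaches $k$. This leaves the law unchanged up to $\tau_k$, and the error energy after $\tau_k$ is at most $(T-\tau_k)\sup h^2$. Dominated convergence extends the bound.

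For the stated controller, $\Gamma e^{-\int u\,dZ}$ is the required constant. It remains to check admissibility. Kazamaki's criterion [20] states that if $M$ is a continuous uniformly integrable martingale with $M_0=0$ and $Ee^{M_T/2}<\infty$, then its stochastic exponential has mean one. This applies to $M=\int e\,dZ$, since $e^{\int h\,dZ}$ and $1/\Gamma$ have moments of all orders. ■

## 3 Risk-Sensitive Adaptive Filtering in Discrete Time

We now turn to the model of [4],
$$d_i=h_i(w)+v_i,\qquad i=1,\dots,N,\quad w\in W, \tag{12}$$
where the $v_i$ are independent standard normal variables. A *predictor* chooses $u_i$ as a measurable function of $d_1,\dots,d_{i-1}$. Its error is $e_i=h_i(w)-u_i$.

**Problem 2 (Risk-Sensitive Prediction Problem)** *Determine*
$$J^N_\theta(\pi)=\inf_u\log\int E_w\,e^{\theta\|e\|^2/2}\,\pi(dw),\qquad J^N_\theta=\inf_u\sup_{w\in W}\log E_w\,e^{\theta\|e\|^2/2}.$$ ■

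We identify a vector in $\mathbb R^N$ with a step function on $[0,N]$. This defines $R_\theta$ and $C_\theta$ for (12). The new difficulty is the delay of one sample, and it is removed by the deterministic property studied in [4].

**Definition 2 (Unit Gain)** *The model has unit gain with offset $K(w)$ if some predictor $k$ satisfies, for all $w\in W$ and all $d\in\mathbb R^N$,*
$$\|h(w)-k(d)\|^2\le K(w)+\|d-h(w)\|^2.$$ ■

**Theorem 4 (Discrete-Time Cost)** *Suppose that the model has unit gain with a measurable offset $K$, that $\theta>0$, and that the measure $e^{\theta K/2}\pi$ is finite. Then*
$$R_\theta(\pi)\le J^N_\theta(\pi)\le R_\theta(e^{\theta K/2}\pi).$$
*If $K$ is constant, then*
$$0\le J_\theta^N(\pi)-R_\theta(\pi)\le\tfrac12\theta K,\qquad 0\le J^N_\theta-C_\theta\le\tfrac12\theta K.$$ ■

For the linear model $h_i(w)=x_i^Tw$, LMS gives $K(w)=|w|^2\max_i|x_i|^2$. With $\theta=1$ and a centered Gaussian prior of covariance $\mu I$, the finiteness hypothesis becomes $\mu\max_i|x_i|^2<1$. This is the learning rate condition of [4].

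**Proof of Theorem 4:** A predictor is a particular continuous-time filter, which uses only the increments $d_i=Y_i-Y_{i-1}$. The lower bounds therefore follow from Theorems 1 and 2.

Conversely, let $u$ be a continuous-time filter of finite cost. Join the partial sums of the $d_i$ by independent Brownian bridges. The resulting path obeys (1). Let $\tilde d_i$ be the average of $\int_{i-1}^iu_t\,dt$ over the bridges. It depends only on $d_1,\dots,d_i$, and Jensen's inequality gives
$$E_w\exp\big(\tfrac\theta2\|h(w)-\tilde d\|^2\big)\le\rho(u,h(w)).$$
Now feed $\tilde d$, in place of the data, to the predictor $k$. Its $i$th output depends only on $d_1,\dots,d_{i-1}$. By Definition 2 its error satisfies $\|e\|^2\le K(w)+\|\tilde d-h(w)\|^2$. Hence
$$E_w\,e^{\theta\|e\|^2/2}\le e^{\theta K(w)/2}\rho(u,h(w)).$$
Take $u$ to be the optimal filter for $e^{\theta K/2}\pi$, or the minimax filter. ■

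The proof needs a gain of exactly one, since any larger gain would change the risk parameter. We next apply the result to smooth nonlinear models.

**Definition 3 (Regular Models)** *The functions $h_1,h_2,\dots$ form a regular model on a bounded set $W\subset\mathbb R^n$ if:*

*(i) For some integer $\ell\ge2$ with $\ell>n/2$, their derivatives of orders $0,\dots,\ell$ are continuous and bounded, uniformly in $i$, on a fixed neighbourhood of the closure of $W$.*

*(ii) At some interior point $w_0$ of $W$, the matrices $N^{-1}\sum_{i\le N}\nabla h_i(w_0)\nabla h_i(w_0)^T$ are uniformly positive definite for large $N$.* ■

Condition (i) holds for every sigmoid network with bounded inputs. Condition (ii) asks for persistent excitation at a single point.

**Lemma 2** *A regular model has unit gain with a constant offset $K$ that does not depend on $N$.* ■

**Proof of Lemma 2:** Multiply each $h_i$ by a fixed smooth cutoff equal to one on $W$. Expand the product in the real Fourier basis $\{\varphi_j\}_{j\in\mathbb Z^n}$ of a large cube, with coefficients $c_{ij}$. Then $h_i(w)=\langle x_i,\phi(w)\rangle$ on $W$, where
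$$x_i=\big((1+|j|^2)^{\ell/2}c_{ij}\big)_j,\qquad \phi(w)=\big((1+|j|^2)^{-\ell/2}\varphi_j(w)\big)_j.$$
By (i), $|x_i|^2\le1/\mu$ for some $\mu>0$. Since $2\ell>n$, the norm $|\phi(w)|$ is bounded.

Run LMS in this sequence space: $\hat\phi_0=0$ and $\hat\phi_i=\hat\phi_{i-1}+\mu x_i(d_i-\langle x_i,\hat\phi_{i-1}\rangle)$. For arbitrary real $v_i$,
$$\mu^{-1}\big(|\phi-\hat\phi_i|^2-|\phi-\hat\phi_{i-1}|^2\big)\le(e_i+v_i)^2-2e_i(e_i+v_i)=v_i^2-e_i^2.$$
Summing over $i$ gives the claim, with $K=\mu^{-1}\sup_W|\phi|^2$. ■

**Theorem 5 (Three Regimes)** *For a regular model, fixed $\theta>0$, and $N\to\infty$,*
$$J_\theta^N=\begin{cases}\dfrac{\theta}{1-\theta}\,\dfrac n2\log N+O(1),&\theta<1,\\[2mm] \omega_N+O(\log N),&\theta=1,\\[1mm] \Theta(N),&\theta>1.\end{cases}$$
*Here $\omega_N=E\sup_{w\in W}\sum_{i\le N}v_ih_i(w)$ is the Gaussian width of the model, and $\omega_N=\Theta(\sqrt N)$.* ■

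These statements are global in $w$ and require no initial guess.

**Proof of Theorem 5:** By Theorem 4 and Lemma 2, it suffices to estimate $C_\theta$.

Conditions (i) and (ii) give a small ball $W_0$ about $w_0$ on which $\|h(w)-h(w')\|^2\ge cN|w-w'|^2$ for large $N$. For $0<\beta\le1$, let
$$\mathcal L_\beta=W_0\cap(\beta\sqrt N)^{-1}\mathbb Z^n,\qquad M=|\mathcal L_\beta|.$$
When $\beta^2N$ is large, we have for every $w\in\mathcal L_\beta$
$$M\ge c'(\beta^2N)^{n/2},\qquad \sum_{w'\in\mathcal L_\beta}e^{-\beta^2\|h(w')-h(w)\|^2/8}\le\sum_{j\in\mathbb Z^n}e^{-c|j|^2/8}=:c_0. \tag{13}$$

Let $\theta<1$. The $h_i$ are uniformly Lipschitz on $W$, so the signals can be partitioned into $O(N^{n/2})$ sets of diameter at most one. Corollary 1 gives the upper bound. For the lower bound, take $\pi$ uniform on $\mathcal L_\beta$. Subadditivity of $y\mapsto y^{\beta/2}$ and (13) give $E(MG_f)^{\beta/2}\le c_0$. By Jensen's inequality, $EG_f^{-\theta}\ge M^\theta c_0^{-2\theta/\beta}$. Now apply (11).

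Let $\theta=1$. From (3), $C_1\le\omega_N$. Conversely, take the uniform prior on a $1/N$-net of $W$ with $O(N^n)$ points. Then $\log G$ is at least the maximum of $Z(h)$ over the net, minus $O(\log N)$. Every signal is within $O(N^{-1/2})$ of a signal of the net, so the expected maximum is at least $\omega_N-O(1)$. The representation in Lemma 2 gives $\omega_N\le\sqrt{KN}$, and two fixed points of $W_0$ give $\omega_N\ge c''\sqrt N$.

Let $\theta>1$. The lower bound is (7) for a prior on two points of $W_0$. The predictor $u=0$ gives the upper bound. ■

Finally, we determine the best error bound that can be guaranteed at a given confidence. Let $q_N(\delta)$ be the infimum of the numbers $x$ for which some predictor satisfies $\sup_{w\in W}P_w(\|e\|^2>x)\le\delta$.

**Theorem 6 (Optimal Confidence Bound)** *For a regular model, and any sequence $\delta=\delta_N\in(0,\frac12]$ with $\log(1/\delta)=o(N)$,*
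$$q_N(\delta)=(1+o(1))\Big(\sqrt{n\log N}+\sqrt{2\log(1/\delta)}\Big)^2.$$ ■

The term $n\log N$ is the familiar average cost of learning $n$ parameters [21]. The theorem gives the exact first-order price of confidence. Its proof shows that risk-sensitive predictors attain this price.

**Proof of Theorem 6:** Put $t=\log(1/\delta)$. As above, Corollary 1 applies with $H=\frac n2\log N+O(1)$. By the construction in Theorem 4 and Markov's inequality, some predictor satisfies
$$\|e\|^2\le K+\frac{2H}{1-\theta}+\frac{2t}{\theta}$$
with probability at least $1-\delta$, for every $w$. The choice $\theta=\sqrt t/(\sqrt H+\sqrt t)$ gives $q_N\le K+(\sqrt{2H}+\sqrt{2t})^2$.

For the lower bound, fix a predictor, a level $x>0$, and $\beta=1-\theta\in(0,1]$. Let $P$ be the law of (12) with $w$ uniform on $\mathcal L_\beta$. Let $P'$ be the law under which instead
$$v_i=g_i-\theta e_i,$$
where the $g_i$ are independent standard normal variables, independent of $w$.

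Put $\bar e_i=e_i$ if $\sum_{j\le i}e_j^2\le x$, and $\bar e_i=0$ otherwise. Whether the energy first exceeds $x$ at time $i$ is determined by $w,v_1,\dots,v_{i-1}$. Summing the corresponding likelihood ratios over $i$ gives
$$P(\|e\|^2>x)=E'\Big[\mathbf 1\{\|e\|^2>x\}\exp\big(\theta\,\bar e^Tg-\tfrac12\theta^2\|\bar e\|^2\big)\Big]. \tag{14}$$

Under $P'$, the residual $z=d-\theta u$ equals $\beta h(w)+g$. The data can be recovered recursively from $z$, so $u_i$ is a function of $z_1,\dots,z_{i-1}$. Consequently
$$L_w=e^{\beta h(w)^Tz-\beta^2\|h(w)\|^2/2},\qquad L_u=e^{\beta u^Tz-\beta^2\|u\|^2/2},\qquad \bar L=\frac1M\sum_{w'\in\mathcal L_\beta}L_{w'}$$
are probability densities with respect to the standard Gaussian law of $z$. The density of $z$ under $P'$ is $\bar L$. We compare these densities in the manner of universal coding. Using (13) for the last inequality, we have
$$E'(\bar e^Tg)^2\le x,\qquad E'(L_u/\bar L)=1,\qquad E'(M\bar L/L_w)^{1/2}\le c_0.$$
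By three applications of Markov's inequality, with $P'$-probability at least $2/3$,
$$|\bar e^Tg|\le3\sqrt x\qquad\text{and}\qquad L_w/L_u\ge M/(729c_0^2). \tag{15}$$

Direct computation gives $\log(L_w/L_u)=\beta e^Tg+\frac12\beta^2\|e\|^2$. Also $e=\bar e$ when $\|e\|^2\le x$. Therefore (15) forces $\|e\|^2>x$, provided that
$$\tfrac12\beta^2x+3\beta\sqrt x<\log M-\log(729c_0^2). \tag{16}$$
In that case (14) yields
$$P(\|e\|^2>x)\ge\tfrac23\exp\big(-\tfrac12\theta^2x-3\theta\sqrt x\big). \tag{17}$$

Put $a=\sqrt{n\log N}$, $b=\sqrt{2t}$ and $\sqrt x=(1-\varepsilon)(a+b)$, for a fixed $\varepsilon\in(0,1)$. By passing to subsequences, we may assume that $b/a$ converges in $[0,\infty]$.

- If $b/a\to0$, take $\beta=1$. Then $\log M\ge a^2/2-O(1)$, so (16) holds for large $N$. The bound (17) equals $2/3>\delta$.
- If the limit is positive and finite, take $\beta=a/(a+b)$. Then $\beta\sqrt x=(1-\varepsilon)a$, and (16) holds for the same reason. Since $\theta\sqrt x=(1-\varepsilon)b$ and $b\to\infty$, the bound (17) eventually exceeds $e^{-b^2/2}=\delta$.
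- If $b/a\to\infty$, take $\beta=x^{-1/2}$. The left side of (16) is constant, while $M\to\infty$ because $x=o(N)$. Eventually $\sqrt x\le(1-\varepsilon/2)b$, and (17) again exceeds $\delta$.

In every case $q_N(\delta)\ge x$ for large $N$. Letting $\varepsilon\to0$ completes the proof. ■

## 4 Discussion and Conclusion

We have shown that the risk-sensitive estimation of a signal in white Gaussian noise has an exact solution for every signal distribution. Duncan's theorem and the risk-sensitive optimality of LMS lie at the two ends, $\theta=0$ and $\theta=1$, of a single family of identities. The critical gain of one, found in [4] for linear models, is also critical for every regular nonlinear model, where it separates logarithmic from linear cost.

The scope of these results should be kept in mind. The quantity estimated is the observed signal itself, and the change of variables does not apply to an arbitrary function of $w$. The filters predict outputs directly, and need not correspond to a single weight estimate. In general they use the horizon and the model over the whole interval, and they require integration over the prior. We make no claim of computational efficiency. In discrete time the cost is determined only up to $\theta K/2$, and the constant $K$ of Lemma 2 may be large for a large network.

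It would be of interest to know for which networks the filter (5) can be approximated at a computational cost comparable to that of backpropagation.
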